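# LIMITS OF PARAMETER TUNING FOR kNN PLUG-IN ESTIMATORS OF MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plug-in estimators of mutual information based on k nearest neighbor (kNN) distances can be improved by combining many values of k. We determine how far this improvement goes. We consider $T$ samples from a density on the $d$-dimensional torus that has Hölder smoothness $s<d/4$ and is bounded away from zero. We allow any non-random real weights, any partition with at least $\log^2T$ reference samples, and all $k$ up to a small fixed fraction of the reference size. The least worst-case mean square error is then of exact order $(T\log T)^{-4s/d}$. If each log-distance is replaced by an arbitrary non-random transform of polynomially bounded variation, it becomes $T^{-4s/d}e^{-\Theta(\sqrt{\log T})}$. Both errors exceed the minimax error by a power of $T$.

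***Index Terms***— mutual information, kNN plug-in estimators, ensemble estimators, lower bounds

## 1. INTRODUCTION

Registration of images from high dimensional features calls for an estimate of the mutual information (MI) between the features. Sricharan, Raich and Hero [1] analyzed a kNN plug-in estimator for twice differentiable densities bounded away from zero. By tuning $k$ and the partition of the $T$ samples, they obtained a mean square error (MSE) of order $T^{-4/(d+2)}$. They also listed the divergence parameter among the quantities that might be tuned.

Later work cancelled bias terms by taking signed combinations of plug-in estimators [2, 3, 4]. Under their respective support assumptions, the kNN ensembles of [3, 4] attain MSE $O(1/T)$ when the smoothness $s$ exceeds $d/2$. For smaller $s$, their guarantees are no better than $T^{-2s/d}$.

For densities bounded away from zero and $s<d/4$, the minimax MSE for entropy is $T^{-8s/(4s+d)}$ [5, 6, 7]; see [8, Sec. 1]. This rate is therefore also attainable for MI. The minimax lower bound leaves open whether a better kNN ensemble could attain it. When the density may vanish and $s\le2$, a single $k$ is in fact minimax up to logarithms [9].

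We show that the answer is negative for densities on the torus, non-random weights, and the ranges of $k$ and of partitions given in Section 2. For $s<d/4$, the optimal worst-case MSE of a weighted ensemble has order $(T\log T)^{-4s/d}$. The upper bound doubles the exponent in [3, 4], in our setting without boundary. The lower bound, which is our main result, places no restriction on the signs or magnitudes of the weights. We also show that other transforms of the kNN distances, of polynomially bounded variation, do not change the exponent. We know of no earlier lower bound above the minimax rate for either class.

Several ingredients have precedents. Perturbations with random signs are used in [5]. The gain from $T$ to $T\log T$ through Poisson extrapolation, with Bessel and Laguerre functions, appears in species estimation [10]. The doubling of the bias exponent is known for quadratic functionals [11]. Unbiased estimation of polynomial approximations is used in [8], and the Efron–Stein method for kNN variances in [4, 9].

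Section 2 defines the estimators. Section 3 states the lower bounds, and Section 4 gives parameters that attain them. Proofs are in the appendices. Samples and estimators are set in bold face.

## 2. kNN PLUG-IN ENSEMBLES

Let $\mathbf Z_i=(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,T$, be i.i.d. with density $f$ on the unit torus of dimension $d=d_X+d_Y$, where $d_X,d_Y\ge1$. Distances are Euclidean distances on the torus. Fix $s,L>0$ and $0<a<1<b$, and let
$$\mathcal F=\{f:\ a\le f\le b,\ \|f-1\|_{C^s}\le L\}.$$
Let $\mathcal F_0$ be the subclass for which $\mathbf X$ and $\mathbf Y$ are both uniform. We write $H(f)=-\int f\log f$ and $I=H(f_X)+H(f_Y)-H(f)$.

A *partition* specifies $N\ge1$ evaluation indices and, for each of them, $M\ge\log^2T$ other indices as its reference set. This includes the split of [1], cross-fitting and leave-one-out estimation. Let $\mathbf V_{k,i}$ be the volume of the ball centered at $\mathbf Z_i$ that reaches its $k$th nearest reference point.

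Let $v_0$ be the volume of a ball of radius $1/50$, and put $\kappa=av_0/2$. We allow all $k\le\kappa M$. The $k$th plug-in estimate of $H(f)$ is
$$\hat{\mathbf H}_k=\frac1N\sum_i\log\mathbf V_{k,i}+\sum_{j=k}^M\frac1j .$$

We consider estimators
$$\hat{\mathbf I}=\hat{\mathbf H}_X+\hat{\mathbf H}_Y-\mathbf S,\tag{1}$$
where $\hat{\mathbf H}_X$ and $\hat{\mathbf H}_Y$ are arbitrary integrable functions of the $\mathbf X$ sample and of the $\mathbf Y$ sample, respectively. A *weighted ensemble* has
$$\mathbf S=\sum_{k\le\kappa M}w_k\hat{\mathbf H}_k,\qquad w_k\in\mathbb R.\tag{2}$$
Additive constants can be absorbed in $\hat{\mathbf H}_X$, so (2) covers the Shannon estimators of [1, 3, 4].

A *transformed ensemble* has
$$\mathbf S=\frac1N\sum_i\sum_{k\le\kappa M}g_k(\mathbf V_{k,i}),\qquad g_k(v)=\text{const}+\mu_k([v,1]),\tag{3}$$
for locally finite signed measures $\mu_k$ on $(0,1]$. Its *size* is $\sum_k\int v\,|\mu_k|(dv)$. Taking $\mu_k=-w_k\,dv/v$ recovers (2), with size $\sum|w_k|$. The class also contains the Rényi powers $\mathbf V_{k,i}^{1-\alpha}$ for $\alpha<2$, truncated powers of any order, and functions of the number of reference points in a ball of fixed radius, capped at $\kappa M$.

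The partition, weights and transforms may depend on $T$ and $\mathcal F$, but not on the data. Positive constants $c,C$ depend only on $\mathcal F$ and other fixed quantities. All statements are for $T$ sufficiently large.

## 3. LOWER BOUNDS FOR kNN PLUG-IN ENSEMBLES

### 3.1. Weighted ensembles

**Theorem 3.1.** *For every partition, every weighted ensemble satisfies*
$$\sup_{f\in\mathcal F_0}\mathrm{MSE}(\hat{\mathbf I})\ge c\,(T\log T)^{-4s/d}.$$

### 3.2. Transformed ensembles

**Theorem 3.2.** *Fix $A>0$. For every partition, every transformed ensemble of size at most $T^A$ satisfies*
$$\sup_{f\in\mathcal F_0}\mathrm{Bias}^2(\hat{\mathbf I})\ge T^{-4s/d}e^{-C\sqrt{\log T}},$$
*where $C$ depends on $A$.*

Both theorems concern $\mathcal F_0$, so they hold even when the marginals are known. They also apply to $\mathbf S$ as an estimator of entropy.

## 4. OPTIMIZATION OF PARAMETERS

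In this section $d>4s$ and $N,M\ge T/3$. Put
$$\eta=\tfrac16(1-4s/d),\qquad K=\lceil T^\eta\rceil,\qquad q=\lfloor2s\rfloor+1.$$
We describe $\mathbf S$. The marginal entropies are estimated by the same construction in dimensions $d_X$ and $d_Y$, with the same $\eta$.

### 4.1. Optimal weights

Choose $\varphi\in C_c^\infty(1,2)$ with $\int\varphi=1$ and $\int\lambda^{-j/d}\varphi(\lambda)\,d\lambda=0$ for $1\le j<q$. With $L_j$ the Laguerre polynomials, define
$$W_j=\int L_j(\lambda\eta\log T)\,\varphi(\lambda)\,d\lambda .\tag{4}$$
Set $w_k=W_{k-1}-W_k$ for $k<K$, $w_K=W_{K-1}$, and $w_k=0$ for $k>K$.

**Theorem 4.1.** *If $d>4s$ and $N,M\ge T/3$, this weighted ensemble satisfies*
$$\sup_{f\in\mathcal F}\mathrm{MSE}(\hat{\mathbf I})\le C\,(T\log T)^{-4s/d}.$$

### 4.2. Optimal transforms

A polynomial in $f$ of low degree can be estimated from balls much smaller than the nearest neighbor ball. Appendix B.3 applies this to a polynomial approximation of $-\log f$.

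**Theorem 4.2.** *If $d>4s$ and $N,M\ge T/3$, there is a transformed ensemble of size at most $T$ with*
$$\sup_{f\in\mathcal F}\mathrm{MSE}(\hat{\mathbf I})\le T^{-4s/d}e^{-c\sqrt{\log T}}.$$

### 4.3. Discussion

1. **Choice of weights and transforms**: The table gives the rates for $s=2$, the smoothness assumed in [1], and $d>8$. A pair of $3\times3$ image patches has $d=18$.

| Estimator | MSE | Exponent at $d=18$ |
|---|---|---|
| Single $k$, tuned as in [1] | $T^{-4/(d+2)}$ | 0.20 |
| Best weighted ensemble | $(T\log T)^{-8/d}$ | 0.44 |
| Best transformed ensemble of size $\le T^A$, $A\ge1$ | $T^{-8/d}e^{-\Theta(\sqrt{\log T})}$ | 0.44 |
| Higher order estimators [6, 7] | $T^{-16/(d+8)}$ | 0.62 |

2. **Choice of partition**: An even split attains both lower bounds. Leave-one-out estimation does not improve the rates in the table.

3. **Scope**: The lower bounds are worst-case statements. They do not cover data-dependent weights or non-additive functions of several neighbor distances. Nor do they cover the estimator of [12], whose marginal terms use joint distances.

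## 5. CONCLUSION

For Hölder densities bounded away from zero on the torus, with $s<d/4$, we have matched upper and lower bounds for weighted kNN ensembles and for transformed ensembles of polynomial size. Tuning raises the MSE exponent to $4s/d$ and no further. Reaching the minimax exponent requires an estimator outside these classes.

## APPENDIX A. PROOFS OF THE LOWER BOUNDS

A quantity is *negligible* if it is $O(T^{-m})$ for every $m$. Let $p_x(v)$ be the probability of the ball of volume $v$ centered at $x$, and let $F_k(p)=\Pr(\mathrm{Bin}(M,p)\ge k)$. Then
$$\Pr(\mathbf V_{k,i}\le v)=\int f(x)F_k(p_x(v))\,dx .\tag{5}$$
The derivative $F_k'$ is the $\mathrm{Beta}(k,M+1-k)$ density. By Chernoff's bound, $1-F_k(p)$ and $F_k'(p)$ are negligible for $k\le\kappa M$ and $p\ge2\kappa$. Also,
$$|F_k^{(n)}(p)|\le(2M)^n,\qquad |F_k^{(n)}(p)|\le n!\Big(\frac{M}{p(1-p)}\Big)^{n/2}.\tag{6}$$
The first bound holds because $F_k^{(n)}$ is $M(M-1)\cdots(M-n+1)$ times an expected $n$th difference of an indicator. For the second, apply Cauchy–Schwarz to the coefficient of $t^n$ in the Bernoulli likelihood ratio $\prod_l\big(1+t(\xi_l-p)/(p(1-p))\big)$.

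Let $B_v\subset\mathbb R^d$ be the centered ball of volume $v$, and $r$ its radius. For a function $\rho$, define
$$P_\rho(v)=\int_{B_v}\rho,\qquad Q_\rho(v)=\iint_{B_v\times B_v}\rho(z-z')\,dz\,dz'=v\int\rho(z)\Pr(2rU>|z|)\,dz .\tag{7}$$
Here $U$ is the absolute first coordinate of a uniform point in the unit ball. The last identity holds because two equal balls intersect in two caps.

### A.1. Response to small perturbations

Fix a smooth periodic $\chi$ with mean zero, $|\chi|\le1$, and $\chi=1$ on $[-1/5,1/5]$. Fix $\tau\in(0,1/2)$ so small that
$$f_0(z)=1+(\theta-1)\chi(z_1)\chi(z_d)$$
satisfies the inequalities defining $\mathcal F$ strictly for all $\theta\in[1,1+\tau]$. Define the linear functional
$$\mathcal R_\theta(\rho)=\frac{\rho(0)}{2\theta}+\sum_k\int_0^{v_0}\Big[F_k'(\theta v)P_\rho(v)+\frac\theta2F_k''(\theta v)Q_\rho(v)\Big]\mu_k(dv).\tag{8}$$

**Lemma A.1.** *Fix $\psi=\partial_1\partial_d\Psi$, where $\Psi\in C^{\lceil s\rceil+2}(\mathbb R^d)$ and its derivatives up to that order are $O((1+|x|)^{-d-1})$. For $T^{-2}\le h^d\le T^{-1}$, let $\psi_h$ be the periodization of $\psi(\cdot/h)$, and let*
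$$\rho(z)=h^{-d}\int\psi_h(x)\psi_h(x+z)\,dx .$$
*Suppose that $\theta=1$, or that $\theta\in[1,1+\tau]$ and $\psi$ is supported in the unit ball. If an ensemble has size at most $T^A$ and absolute bias at most $R$ on $\mathcal F_0$, then*
$$|\mathcal R_\theta(\rho)|\le C(h^{-2s}R+T^{-1}),$$
*with $C$ independent of $h$ and $\theta$.*

*Proof.* Let $\Lambda=h\mathbb Z^d\cap[-1/10,1/10]^d$ and $g=\sum_{y\in\Lambda}\sigma_y\psi_h(\cdot-y)$, with independent random signs $\sigma_y$. Then $\sum_y|\psi_h(\cdot-y)|\le C$ and $\|g\|_{C^s}\le Ch^{-s}$. Both marginals of $g$ vanish. Hence $f_\delta=f_0+\delta g$ lies in $\mathcal F_0$ and is at most $2$ whenever $|\delta|\le\delta_0=ch^s$.

The means of $\hat{\mathbf H}_X$ and $\hat{\mathbf H}_Y$ are constant on $\mathcal F_0$. Therefore
$$\beta(\delta)=\mathbb E_\sigma\big[\mathbb E_{f_\delta}\mathbf S-H(f_\delta)\big]$$
stays within $R$ of a constant on $[-\delta_0,\delta_0]$.

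We next show that $\beta$ is nearly a polynomial. Write $p_x(v)=p_x^0(v)+\delta\alpha$, where $\alpha$ is the integral of $g$ over the ball. The integrals of the individual bumps over this ball are at most $C\min(v,h^d)$ in absolute value, and their absolute sum is at most $Cv$. Khintchine's inequality gives, for fixed $n\ge3$,
$$\mathbb E_\sigma|\alpha|^n\le C\big(v\min(v,h^d)\big)^{n/2}.$$
For $v\le v_0$ we have $av\le p_x(v)\le1/2$. By (6), the Taylor remainder of order $n$ of $F_k(p_x(v))$ in $\delta$ has mean absolute value at most
$$C\delta_0^n\big(M\min(v,h^d)\big)^{n/2}\le C\delta_0^nMv .$$
For $v>v_0$, the probability (5) differs negligibly from $1$. Integrate against the $\mu_k$, expand $H(f_\delta)$ as well, and take $n$ large in terms of $A,s,d$. Then $\beta$ is within $\delta_0^2/T$ of a polynomial of degree at most $n$. By equivalence of norms on such polynomials, its quadratic coefficient is at most $C(\delta_0^{-2}R+T^{-1})$ in absolute value.

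In that coefficient, terms involving two different bumps average to zero. Moreover, $f_0=\theta$ on every ball of volume at most $v_0$ that meets a bump. Each bump thus contributes $h^d$ times the bracket in (8) to the expansion of (5), and $-h^d\rho(0)/(2\theta)$ to that of $H$. The coefficient equals $|\Lambda|h^d\mathcal R_\theta(\rho)$, and $|\Lambda|h^d\ge c$. ∎

### A.2. A perturbation that no value of k detects

Let $\mathcal J(x)=J_0(2\sqrt x)$, with $J_0$ the Bessel function. For $\lambda\ge0$ and $\xi\sim\mathrm{Gamma}(k)$, we use the classical facts [13, Chs. 5 and 7]
$$\mathcal J(\lambda x)=e^{-x}\sum_{j\ge0}L_j(\lambda)\frac{x^j}{j!},\qquad \mathbb E\mathcal J(\lambda\xi)=e^{-\lambda}L_{k-1}(\lambda),\qquad |L_j(\lambda)|\le e^{\lambda/2}.\tag{9}$$

Let $\mathcal G$ consist of the functions $G(t)=\int\mathcal J(\lambda t)\varphi(\lambda)\,d\lambda$ with real $\varphi\in C_c^\infty(1,2)$. They are smooth and bounded on $[0,\infty)$. We have
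$$t\partial_t\mathcal J(\lambda t)=\lambda\partial_\lambda\mathcal J(\lambda t),\qquad t\mathcal J(\lambda t)=-\partial_\lambda\big(\lambda\partial_\lambda\mathcal J(\lambda t)\big).$$
Integration by parts shows that $\mathcal G$ is preserved by $t\partial_t$ and by multiplication by $t$. Hence $G$ and all its derivatives decrease rapidly.

The Mellin transform of $\mathcal J$ is $\Gamma(z)/\Gamma(1-z)$ for $0<\Re z<1/4$. By analytic continuation, for $\Re z>0$,
$$\widehat G(z):=\int_0^\infty t^{z-1}G(t)\,dt=\frac{\Gamma(z)}{\Gamma(1-z)}\int\lambda^{-z}\varphi(\lambda)\,d\lambda .\tag{10}$$
The right side is meromorphic and decreases rapidly in vertical strips. Replacing $\varphi$ by $(\lambda\varphi)'$ multiplies it by $z$. We may therefore multiply $\widehat G$ by any real polynomial without leaving $\mathcal G$.

**Lemma A.2.** *Fix $G\in\mathcal G$ and an integer $m\ge1$, and put $u=1/(4mT\log T)$. For all $k\le M$,*
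$$\Big|\int_0^1F_k'(v)\,G(v/u)\,dv\Big|\le CT^{-m}.$$

*Proof.* Represent the beta variable as $\xi/(\xi+\xi')$, with independent gamma variables of shapes $k$ and $M+1-k$. With $t=\xi/(u\xi')$, the integral is $\mathbb E\,G(t/(1+ut))$. The map $u\mapsto t/(1+ut)$ is the flow of $-t^2\partial_t$. Thus, uniformly in $t\ge0$,
$$G\Big(\frac t{1+ut}\Big)=\sum_{j<m}\frac{u^j}{j!}(-t^2\partial_t)^jG(t)+O(u^m).$$
Each function in the sum belongs to $\mathcal G$. By (9), its conditional mean given $\xi'$ is $O(e^{-1/(2u\xi')})$. This is $O(T^{-m})$ when $\xi'\le2T$, and $\Pr(\xi'>2T)\le(2/e)^T$. ∎

**Lemma A.3.** *For every $n$ there are $G\in\mathcal G$ and a real radial $\Phi\in C^n(\mathbb R^d)$, with derivatives of order at most $n$ bounded by $C(1+|x|)^{-n}$, such that $\rho=\Delta^2\Phi$ satisfies*
$$\rho(0)=2,\qquad \frac{P_\rho(v)}v-\frac12\Big(\frac{Q_\rho(v)}v\Big)'=G(v)\quad(v>0).\tag{11}$$

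*Proof.* Let $\omega$ be the volume of the unit ball and $W=(2U)^d$. If $\rho(x)=\gamma(\omega|x|^d)$, then (7) gives $Q_\rho(v)/v=\mathbb E P_\rho(vW)$. The operator in (11) is therefore
$$\gamma\mapsto\int_0^1\gamma(vt)\,dt-\tfrac12\mathbb E[W\gamma(vW)].$$
For $\Re z<1$, it multiplies $v^{-z}$ by
$$m(z)=\frac1{1-z}-\frac12\mathbb EW^{1-z},\qquad \mathbb EW^{\zeta}=2^{d\zeta}\,\frac{\mathrm B\big(\frac{d\zeta+1}2,\frac{d+1}2\big)}{\mathrm B\big(\frac12,\frac{d+1}2\big)}.$$
Taking $\rho=1$ in (7) shows that $\mathbb EW=1$, so $m(0)=1/2$.

In each vertical strip, Stirling's formula bounds the continuation of $\mathbb EW^{1-z}$ by $C|\Im z|^{-(d+1)/2}$ for large $|\Im z|$. Since $d\ge2$, we get $m(z)\sim-1/z$ there. In particular, $m$ has finitely many zeros in each strip.

Put $D(z)=(4-dz)(2-dz)(d+2-dz)(d-dz)$, so that $\Delta^2|x|^{4-dz}=D(z)|x|^{-dz}$. Start with any $G\in\mathcal G$ having $G(0)=1$. Multiply $\widehat G$ by a real polynomial equal to $1$ at $0$, chosen so that $\widehat G/(mD)$ has no pole in $|\Re z|\le n+4$ other than the simple pole at $0$. Define
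$$\Phi(x)=\frac{|x|^4}{2\pi i}\int_{\Re z=1/8}(\omega|x|^d)^{-z}\frac{\widehat G(z)}{m(z)D(z)}\,dz .$$
The integrand decreases rapidly, so we may differentiate under the integral and shift the contour. Shifting to $\Re z=n+4$ gives the decay. Shifting to $\Re z=-n-4$ shows that, near $0$, $\Phi$ is a multiple of $|x|^4$ plus a remainder whose $j$th derivatives are $O(|x|^{4-j+d(n+4)})$. Hence $\Phi\in C^n$, and the residue gives $\rho(0)=G(0)/m(0)=2$.

Applying $\Delta^2$ removes $D$ from the integrand, and the operator in (11) then removes $m$. Mellin inversion leaves $G$. ∎

### A.3. Weights cannot be very large

**Lemma A.4.** *If a weighted ensemble has MSE at most $1$ at $f=1$, then $\sum|w_k|\le T^{31}$.*

*Proof.* Set $w_j=0$ for $j>\kappa M$. Let $D=\max_j|w_{j+1}-w_j|$ be attained at $k\le\kappa M$, so that $\max|w_j|\le TD$. We recover $D$ from the kink in $\mathbf S$ where the $k$th and $(k+1)$th neighbors change places.

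Label an evaluation point $\mathbf Z_0$ and two of its reference points $\mathbf Z_1,\mathbf Z_2$. Put $\varepsilon=T^{-12}$. For a function $F$ of the sample, regarded as a function of $\mathbf Z_1$, define
$$\mathcal DF=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'F\big(\mathbf Z_1+\varepsilon(\sigma e_1+\sigma'e_d)\big).$$
This operator annihilates $\hat{\mathbf H}_X$ and $\hat{\mathbf H}_Y$. Each shift preserves the uniform law, so $\mathbb E|\mathcal D\mathbf S|\le4\,\mathbb E|\hat{\mathbf I}|\le4$.

Consider the event that $\mathbf Z_1-\mathbf Z_0=ry$ and $\mathbf Z_2-\mathbf Z_0=r'y'$, for unit vectors $y,y'$, with
$$\omega r^d\in\Big[\frac kM,\frac{k+1}M\Big],\qquad y_1,y_d\ge\tfrac12,\qquad |r'-r|\le\tfrac\varepsilon4,\qquad y\cdot y'\le0 .$$
It has probability at least $c\varepsilon T^{-2}$. Condition on three such points.

With probability at least $c/T$, exactly $k-1$ other reference points lie within $r$ of $\mathbf Z_0$. Indeed, $k-1$ is a mode of $\mathrm{Bin}(M-2,p)$ at $p=(k-1)/(M-2)$, and raising $p$ by at most $2/M$ loses only a constant factor.

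We now discard three events.

* Two sample points lie within $T^{-4}$ of each other. This has conditional probability $O(T^{2-4d})$.
* Some $\mathbf V_{j,i}$ with $j\le\kappa M$ exceeds $v_0$. This has negligible probability.
* Two distances from a common sample point differ by at most $4\varepsilon$, other than the chosen pair at $\mathbf Z_0$. If an endpoint is unconditioned, it must lie in a shell of volume $O(\varepsilon)$. If only the center is unconditioned, it must lie in one of boundedly many slabs of width $O(\varepsilon T)$. The three conditioned points give no further tie, since $|\mathbf Z_1-\mathbf Z_2|\ge1.4r$. The total probability is $O(\varepsilon T^3)$.

The remaining event has unconditional probability at least $c\varepsilon T^{-3}$. On it, the four shifts preserve every neighbor ranking except the order of $\mathbf Z_1$ and $\mathbf Z_2$ at $\mathbf Z_0$. The part of $N\mathbf S$ that depends on $\mathbf Z_1$ is then
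$$\frac d2(w_{k+1}-w_k)\,\Big|\log\frac{|\mathbf Z_1-\mathbf Z_0|}{r'}\Big|\tag{12}$$
plus at most $2T$ smooth log-distances with coefficients $O(TD)$. Their second derivatives are $O(T^8)$, so they contribute $O(\varepsilon^2T^{10}D)=o(\varepsilon D)$ to $\mathcal D(N\mathbf S)$.

At the shifted points, the logarithm in (12) equals $\big(r-r'+\varepsilon(\sigma y_1+\sigma'y_d)\big)/r+O(\varepsilon^2/r^2)$. The mixed difference of the absolute value of this numerator is
$$2\max\{|r-r'|,\varepsilon(y_1+y_d)\}-2\max\{|r-r'|,\varepsilon|y_1-y_d|\}\ge\varepsilon .$$
Thus $|\mathcal D\mathbf S|\ge\varepsilon D/T$ on the event. It follows that $c\varepsilon^2T^{-4}D\le4$, and so $\sum|w_j|\le T^2D\le CT^{30}$. ∎

### A.4. Proof of Theorem 3.1

We may assume that the worst-case MSE is at most $1$. By Lemma A.4, the size is at most $T^{31}$. Let $R$ be the largest absolute bias on $\mathcal F_0$, and put $h^d=1/(128\,T\log T)$.

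Choose an integer $l$ with $2l>d+\lceil s\rceil+2$. The convolution kernel $\Psi_0$ of $(1-\Delta)^{-l}$ is radial and belongs to $C^{\lceil s\rceil+2}$, with exponentially decaying derivatives. Take $\Phi$ and $G$ from Lemma A.3 with $n\ge\max(34d,\,2l+\lceil s\rceil+2)$.

Apply Lemma A.1 with $\theta=1$ to the two even functions
$$\psi_\pm=\partial_1\partial_d\big(\Psi_0\pm(1-\Delta)^l\Phi\big).$$
The difference $\rho=\rho_+-\rho_-$ of their autocorrelations is the periodization of $4(\partial_1^2\partial_d^2\Phi)(\cdot/h)$, and
$$|\mathcal R_1(\rho)|\le C(h^{-2s}R+T^{-1}).\tag{13}$$

On $|z|\le1/25$, the noncentral translates sum to $O(h^n)$. By (6), they contribute $O(T^{33}h^n)=o(1)$ to (8). The remaining expression depends only on the spherical means of the central term. Since $\Phi$ is radial, the spherical mean of $\partial_1^2\partial_d^2\Phi$ is $\Delta^2\Phi/(d(d+2))$.

Insert $\mu_k=-w_k\,dv/v$ in (8) and integrate the term with $F_k''$ by parts. The boundary term at $0$ vanishes, and $F_k'$ is negligible on $[v_0,1]$. By (11), rescaled by $h$,
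$$\mathcal R_1(\rho)=\frac4{d(d+2)}\Big[1-\sum_kw_k\int_0^1F_k'(v)\,G(v/h^d)\,dv\Big]+o(1).$$
By Lemma A.2 with $m=32$, the sum is $O(1/T)$. Now (13) gives $R\ge ch^{2s}$. ∎

### A.5. Proof of Theorem 3.2

Put $\ell=\sqrt{\log T}$, $h^d=e^{-2\ell}/T$, $v_1=e^{-\ell}/T$ and $n=\lceil C_1\ell\rceil$, with $C_1$ large. Fix a nonzero smooth $\psi=\partial_1\partial_d\Psi$, with $\Psi$ supported in the unit ball. Let $\rho_0$ be its autocorrelation on $\mathbb R^d$, and set
$$\rho(z)=\sum_{l=1}^n(-1)^{l-1}\binom nl\rho_0\Big(\frac z{lh}\Big).$$
Then $\rho(0)=\rho_0(0)>0$, $|\rho|\le C2^n$, and $\rho$ is supported in $|z|\le2nh$. Also $\int\rho(z)|z|^jdz=0$ for $0\le j<n-d$. With $R$ the largest absolute bias, Lemma A.1 at the scales $lh$ gives
$$|\mathcal R_\theta(\rho)|\le C2^n(h^{-2s}R+T^{-1}),\qquad\theta\in[1,1+\tau].\tag{14}$$

For $v_1<v\le v_0$, the radius satisfies $2nh/r\le e^{-\ell/(2d)}$, so $P_\rho(v)=0$. The function $x\mapsto\Pr(2U>x)$ is given on $[0,2)$ by a power series. By (7) and the vanishing moments,
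$$|Q_\rho(v)|\le C2^nv\,e^{-\ell(n-d)/(2d)}.$$
For large $C_1$, this range of $v$ contributes at most $1/T$ to (8).

For $v\le v_1$, use (6) and $|P_\rho|,|Q_\rho|\le C2^nv$. The $n$th derivative in $\theta$ of the contribution of this range is at most
$$Cn2^nT^{A+2}(2e^{-\ell})^{n-1}\le1/T .$$

Take the $n$th finite difference of (8) in $\theta$, starting at $1$ with step $\tau/n$. For the function $1/\theta$, this difference has absolute value
$$\frac{n!\,(\tau/n)^n}{\prod_{j=0}^n(1+j\tau/n)}\ge\Big(\frac\tau{2e}\Big)^n .$$
With (14), we obtain $c(\tau/2e)^n\le C4^n(h^{-2s}R+T^{-1})$. Since $n=O(\ell)$, this gives $R\ge T^{-2s/d}e^{-C\ell}$. ∎

## APPENDIX B. PROOFS OF THE UPPER BOUNDS

The arguments below hold in every dimension, and the marginal densities satisfy the bounds defining $\mathcal F$. Their error bounds are smaller than the joint one because $d_X,d_Y<d$. It therefore suffices to bound $\mathbb E(\mathbf S-H(f))^2$.

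### B.1. Bias and variance

Let $g_{[v]}(x)$ be the average of a periodic function $g$ over $x+B_v$. For a function $\Theta(t,y)$ and a signed measure $\nu$ on $t>0$, put
$$\mathcal B(g)=\iint g(x)\big\{\Theta(t,g_{[ut]}(x))-\Theta(t,g(x))\big\}\,dx\,\nu(dt).$$

**Lemma B.1.** *Suppose that, with $y$ ranging over $[a/2,2b]$,*
$$\int(1+t)^q\max_{1\le n\le q+1}\sup_y|\partial_y^n\Theta|\,|\nu|(dt)\le D,\qquad\int t^{j/d}\,\partial_y\Theta(t,y)\,\nu(dt)=0\quad(1\le j<q).$$
*Then $|\mathcal B(f)|\le CDu^{2s/d}$ for $f\in\mathcal F$ and small $u$.*

*Proof.* Put $h=u^{1/d}$ and $\Theta'=\partial_y\Theta$. Ball averaging is self-adjoint, so the derivative of $\mathcal B$ at $g$ is integration against
$$\nabla_g=\int\Big\{\Theta(t,g_{[ut]})+\big(g\,\Theta'(t,g_{[ut]})\big)_{[ut]}-\Theta(t,g)-g\,\Theta'(t,g)\Big\}\nu(dt).$$
For functions with values in $[a/2,2b]$, we claim that
$$\|\nabla_g-\nabla_{\tilde g}\|_\infty\le CD\|g-\tilde g\|_\infty,\qquad\|\nabla_g\|_\infty\le CDh^q\|g\|_{C^q}.\tag{15}$$
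The first bound follows from the mean value theorem.

For the second, expand the integrand in the radius $r=h(t/\omega)^{1/d}$. It vanishes at $r=0$. The coefficient of $r^j$ is a linear combination of the $\partial_y^n\Theta(t,g(x))$, $1\le n\le j+1$, with coefficients independent of $t$. The terms with $1\le j<q$ therefore integrate to zero, by the moment conditions and their derivatives in $y$. The remainder involves products of derivatives of $g$ of total order $q$. These are at most $C\|g\|_{C^q}$, because $\|g\|_{C^j}\le C\|g\|_\infty^{1-j/q}\|g\|_{C^q}^{j/q}$. This proves (15).

Convolution with a smooth kernel of order $q$ and width $\sigma$ gives functions $f^\sigma$ with
$$\|f-f^\sigma\|_\infty\le C\sigma^s,\qquad\|f^\sigma\|_{C^q}\le C\sigma^{s-q}.$$
They take values in $[a/2,2b]$ for $\sigma$ up to a constant $\sigma_0$. Join $f,f^h,f^{2h},f^{4h},\dots$ by line segments, stopping at the last width not exceeding $\sigma_0$. Join the last function to the constant $1$, where $\mathcal B=0$.

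By (15), the first segment changes $\mathcal B$ by at most $CDh^{2s}$, and the last by at most $CDh^q$. The segment at width $2^lh$ changes it by at most $CDh^q(2^lh)^{2s-q}$. These bounds sum to $CDh^{2s}$, since $q>2s$. ∎

**Lemma B.2.** *Let $\mathbf S=N^{-1}\sum_i\zeta_i$, where $\zeta_i$ is a function of $\mathbf V_{1,i},\dots,\mathbf V_{K,i}$. If $\mathbb E\zeta_i^2\le CT^{3\eta}$ and $\mathbb E\zeta_i^4\le T^C$, then*
$$\mathrm{Var}(\mathbf S)\le CT^{5\eta-1}=CT^{-4s/d-\eta}.$$

*Proof.* Let a superscript $(j)$ denote replacement of $\mathbf Z_j$ by an independent copy $\mathbf Z_j'$. Call $(i,j)$ linked if $\mathbf Z_j$ or $\mathbf Z_j'$ lies in the ball of volume $4K/(aM)$ about $\mathbf Z_i$. In particular, $(i,i)$ is linked.

Outside an event of negligible probability, each such ball contains $K$ reference points and each index occurs in at most $CK$ linked pairs. Then $\zeta_i^{(j)}=\zeta_i$ unless $(i,j)$ is linked, so
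$$\sum_j(\mathbf S-\mathbf S^{(j)})^2\le\frac{CK}{N^2}\sum_{(i,j)\text{ linked}}\big(\zeta_i^2+(\zeta_i^{(j)})^2\big).$$
Exchanging $\mathbf Z_j$ and $\mathbf Z_j'$ preserves the event that $(i,j)$ is linked, so the two terms have the same expectation. The fourth moment bound makes the contribution of the exceptional event negligible. The Efron–Stein inequality now gives $\mathrm{Var}(\mathbf S)\le CK^2T^{3\eta}/N$. ∎

### B.2. Proof of Theorem 4.1

Put $\ell=\eta\log T$, and let $G\in\mathcal G$ correspond to the $\varphi$ in (4). The function $\lambda\mapsto L_j(\ell\lambda)$ is an eigenfunction of $\ell^{-1}\partial_\lambda\lambda\partial_\lambda-\lambda\partial_\lambda$ with eigenvalue $-j$. Repeated integration by parts and (9) give
$$|W_j|\le C_nT^\eta(1+j)^{-n}\quad\text{for every }n.\tag{16}$$
Thus $\sum|w_k|\le CT^\eta$. Since $|\log\mathbf V_{k,i}|\le|\log\mathbf V_{1,i}|$ and $\Pr(\mathbf V_{1,i}\le v)\le bMv$, Lemma B.2 applies.

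Let
$$\tilde G(p)=\sum_kw_k\big(1-F_k(p)\big)=\sum_{j<K}W_j\Pr(\mathrm{Bin}(M,p)=j).$$
Each $\hat{\mathbf H}_k$ has mean zero at $f=1$. By (5),
$$\mathbb E\mathbf S=\int f(x)\int_0^1\big[\tilde G(p_x(v))-\tilde G(v)\big]\frac{dv}v\,dx .\tag{17}$$

By (9), $G(\ell Mp)=\sum_{j\ge0}W_j\Pr(\mathrm{Poisson}(Mp)=j)$. The total variation distance between these binomial and Poisson laws is at most $p$ [14]. With (16), this gives $|\tilde G(p)-G(\ell Mp)|\le CT^\eta p$. Both functions are negligible for $p>2K/M$. Hence
$$\int_0^1|\tilde G(p)-G(\ell Mp)|\frac{dp}p\le CT^{2\eta-1}.$$

Since $a\le p_x'(v)\le b$, we may replace $\tilde G$ by $G(\ell M\,\cdot)$ in (17) with an error of the same order. For $v\le v_0$ we have $p_x(v)=vf_{[v]}(x)$. Larger $v$ contribute negligibly, with either expression in the argument of $G$. Frullani's integral gives
$$\int_0^\infty[G(ty)-G(t)]\frac{dt}t=-\log y .$$
Therefore $\mathbb E\mathbf S=H(f)+\mathcal B(f)+O(T^{2\eta-1})$, where $\Theta(t,y)=G(ty)$, $\nu=dt/t$ and $u=1/(\ell M)$.

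The first condition of Lemma B.1 holds with $D=O(1)$. The second holds because
$$\int_0^\infty t^{j/d}G'(ty)\,dt=-\frac jd\,y^{-1-j/d}\,\widehat G(j/d)=0,$$
by (10) and the choice of $\varphi$. The bias is thus $O((T\log T)^{-2s/d})$. ∎

### B.3. Proof of Theorem 4.2

Let
$$\pi_n(y)=-\log(2b)+\sum_{j=1}^n\frac1j\Big(1-\frac y{2b}\Big)^j .$$
On $[a/2,2b]$, this converges to $-\log y$ in $C^{q+1}$ at rate $e^{-cn}$. Take $n_1=\lceil\sqrt{\log T}\rceil$, and take $n_2=O(\log T)$ so that the error of $\pi_{n_2}$ is at most $1/T$. Put
$$\Theta_1=\pi_{n_1},\quad u_1=\frac{e^{-\eta\sqrt{\log T}}}M,\qquad\Theta_2=\pi_{n_2}-\pi_{n_1},\quad u_2=\frac{\log^3T}M .$$

Consider the ball of volume $v\le v_0$ about $\mathbf Z_i$. Assign the value $1-1/(2bv)$ to each reference point inside it, and $1$ to the others. Let $\mathbf U_j$ be the average, over all $j$-subsets of reference points, of the product of these values. It depends only on the count in the ball, and
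$$\mathbb E[\mathbf U_j\mid\mathbf Z_i]=\big(1-f_{[v]}(\mathbf Z_i)/2b\big)^j .$$
Two random $j$-subsets share $m$ points with probability at most $(j^2/M)^m$. Given $\mathbf Z_i$, each value has mean in $[0,1]$ and second moment at most $C/v$. Hence
$$\mathbb E\mathbf U_j^2\le\sum_{m=0}^j\Big(\frac{Cj^2}{Mv}\Big)^m .$$
This is at most $T^{\eta+o(1)}$ for $j\le n_1$ and $v\ge u_1$. It is at most $2$ for $j\le n_2$ and $v\ge u_2$.

For $e=1,2$ and $l=1,\dots,q$, replace the powers in $\Theta_e$ by the $\mathbf U_j$ at volume $v=l^du_e$. This gives a conditionally unbiased estimate of $\Theta_e(f_{[v]}(\mathbf Z_i))$ with second moment at most $T^{2\eta}$. Set it to zero if its absolute value exceeds $T$ or if the count is at least $K$. Its mean changes by $O(T^{2\eta-1})$.

Let $\zeta_i$ be the sum of these $2q$ estimates with coefficients $(-1)^{l-1}\binom ql$, and let $\mathbf S=N^{-1}\sum_i\zeta_i$. A function $\xi$ of the count that vanishes from $K$ onward equals
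$$\xi(0)+\sum_{k\le K}\big(\xi(k)-\xi(k-1)\big)\mathbb 1\{\mathbf V_{k,i}\le v\}.$$
So $\mathbf S$ is a transformed ensemble of size $O(KTu_2)\le T$, and Lemma B.2 bounds its variance.

Finally, apply Lemma B.1 to $\Theta_1$ and $\Theta_2$ with $\nu=\sum_l(-1)^{l-1}\binom ql\delta_{l^d}$. This measure has mass $1$ and the required vanishing moments. We obtain
$$|\mathbb E\mathbf S-H(f)|\le Cu_1^{2s/d}+Ce^{-cn_1}u_2^{2s/d}+CT^{2\eta-1}\le T^{-2s/d}e^{-c\sqrt{\log T}}.\qquad∎$$

## REFERENCES

[1] K. Sricharan, R. Raich, and A. O. Hero, "Global performance prediction for divergence-based image registration criteria," *IEEE Workshop on Statistical Signal Processing*, 2009.

[2] K. Sricharan, D. Wei, and A. O. Hero, "Ensemble estimators for multivariate entropy estimation," *IEEE Trans. Inform. Theory*, 2013.

[3] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via k-nearest neighbour distances," *Ann. Statist.*, 2019.

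[4] K. R. Moon, K. Sricharan, and A. O. Hero, "Ensemble estimation of distributional functionals via k-nearest neighbors," arXiv:1707.03083, 2017.

[5] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, 1995.

[6] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, 1996.

[7] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

[8] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, 2020.

[9] J. Jiao, W. Gao, and Y. Han, "The nearest neighbor information estimator is adaptively near minimax rate-optimal," *NeurIPS*, 2018.

[10] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci.*, 2016.

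[11] E. Giné and R. Nickl, "A simple adaptive estimator of the integrated square of a density," *Bernoulli*, 2008.

[12] A. Kraskov, H. Stögbauer, and P. Grassberger, "Estimating mutual information," *Phys. Rev. E*, 2004.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[14] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, 1984.
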